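# Few-Term Lifts: Attention in $o(n^2)$ Time With No Assumption on the Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention on $n$ tokens compares all $n^2$ query–key pairs. The known accurate algorithms that avoid this cost need small entries, random entries, or a small head dimension. We show that none of these restrictions is needed to beat $n^2$. Suppose only that the head dimension, the bit length of the entries, and $\log(1/\epsilon)$ are polylogarithmic in $n$. For every constant $\eta>0$, we compute attention to entrywise error $\epsilon$, at any temperature, in deterministic time
$$O\big(n^2/2^{(\log n)^{1-\eta}}\big).$$
Under the Orthogonal Vectors Hypothesis, the exponent $(\log n)^{1-\eta}$ cannot be raised to $\Omega(\log n)$. The same running time holds for causal attention, for the backward pass, and for the exact evaluation of polynomial and ReLU attention. The main tool, the *few-term lift*, lets us sum an entrywise product of matrices that have low rank modulo different numbers.

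## 1 Introduction

Large language models are built from attention layers [VSP+17]. Such a layer scores each of $n$ queries against each of $n$ keys, turns the scores into weights with a softmax, and averages the value vectors. On long inputs, the $n^2$ scores dominate the cost.

Algorithms with entrywise guarantees have avoided this cost by restricting the input. Alman and Song [AS23] require small entries. Aliakbarpour, Braverman, Yin and Zhang [ABYZ25] observe that trained models violate this requirement. They replace it with a distributional assumption, and ask what can be done with no assumption. We give an algorithm that assumes nothing about the size or distribution of the entries, keeps full accuracy, and beats $n^2$ by more than every power of $\log n$.

**Organization.** Section 1.1 defines the problem and reviews the known bounds. Section 1.2 states our results.

### 1.1 Problem Setup and Prior Approaches

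**Definition 1.1 (Exact attention).** Let $Q,K,V\in\mathbb R^{n\times d}$. For each $i\in[n]$, let $\mathcal J_i\subseteq[n]$ be a nonempty interval of visible keys. Put $A_{ij}=\exp((QK^\top)_{ij}/d)$ for $j\in\mathcal J_i$, and $A_{ij}=0$ otherwise. With $D=\mathrm{diag}(A\mathbf 1_n)$, define $\mathrm{Att}(Q,K,V)=D^{-1}AV$.

Unmasked attention has $\mathcal J_i=[n]$, and causal attention has $\mathcal J_i=[i]$. A *$b$-bit number* is an integer multiple of $2^{-b}$ of magnitude at most $2^b$. The temperature is absorbed into $Q$.

**Definition 1.2 (Approximate attention).** Given $\epsilon\in(0,1)$ and $Q,K,V$ with $b$-bit entries, output $P$ with $\|P-\mathrm{Att}(Q,K,V)\|_\infty\le\epsilon\|V\|_\infty$.

Let $B=\max(\|Q\|_\infty,\|K\|_\infty)$. The following bounds are known.

- **Small entries.** For $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=1/\mathrm{poly}(n)$, time $n^{1+o(1)}$ suffices [AS23].
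- **Random entries.** [ABYZ25] treats independent sub-Gaussian entries with $d=O(\log n)$. Its algorithm for arbitrary entries has an error bound that grows like $\exp(3B^2)$.
- **Constant dimension.** For fixed $d$, time $n^{2-\Theta(1/d)}$ suffices at any temperature [GHS+25, HC26].
- **Hardness.** The Orthogonal Vectors Hypothesis (OVH) says that an orthogonal pair among $n$ Boolean vectors of dimension $\omega(\log n)$ cannot be found in time $n^{2-\Omega(1)}$. It rules out time $n^{2-\Omega(1)}$ for attention in such dimensions [DWH23, AS23].

The hardness result leaves room for any saving of the form $2^{o(\log n)}$. Yet for arbitrary entries and, say, $d=\log^{10}n$, we know of no earlier algorithm that runs even in time $o(n^2)$.

> *Can attention on arbitrary inputs be computed accurately with less than one operation per query–key pair?*

### 1.2 Our Results

**Contribution 1: Accurate attention with no assumption on the entries.** It can, and the saving is close to the limit set by OVH.

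**Theorem 1.3 (Informal version of Theorem E.1).** *Fix $c\ge1$ and $\eta\in(0,1)$. If $d$, $b$ and $\log(1/\epsilon)$ are at most $(\log n)^c$, then approximate attention can be computed deterministically in time $O(n^2/2^{(\log n)^{1-\eta}})$.*

The entries and $1/\epsilon$ may thus be quasi-polynomially large. The gradients with respect to $Q$, $K$ and $V$ can be computed in the same time (Corollary E.2).

**Contribution 2: Exact piecewise polynomial attention.** Theorem 1.3 follows from an algorithm that makes no error.

**Theorem 1.4 (Informal version of Theorem D.3).** *Let $d$ and $b$ be polylogarithmic. Let $f$ be a piecewise polynomial function whose number of pieces, degree and coefficient lengths are polylogarithmic. Then $f(QK^\top)V$, with $f$ applied entrywise, can be computed exactly in the time of Theorem 1.3.*

This covers ReLU attention and polynomial attention [KMZ24], including degrees at which the feature expansion has far more than $n$ coordinates.

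**Contribution 3: Combining low rank modulo different numbers.** Both results rest on the following theorem.

**Theorem 1.5 (Informal version of Theorem B.3).** *Take a constant number of $n\times n$ zero-one matrices, each with a given factorization of rank $n^{o(1)}$ modulo its own suitably large modulus. The row sums of their entrywise product can be computed in the time of Theorem 1.3.*

These results are asymptotic. The hidden constants are enormous, and we claim no practical speedup. The algorithms need all queries at once, as in training and prompt processing.

**Notation.** Logarithms are binary, and $L=\log n$. *Polylogarithmic* means at most $L^{O(1)}$, and $\widetilde O$ hides polylogarithmic factors. We write $\circ$ for the entrywise product, $\mathbb 1[\cdot]$ for an indicator, and $\|\cdot\|_\infty$ for the largest absolute entry.

**Roadmap.** Section 2 discusses related work, and Section 3 explains the ideas. The appendix contains the full proofs.

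## 2 Related Work

**Complexity of attention.** The bounded-entry algorithm extends to gradients [AS24]. KDEformer and HyperAttention give spectral-norm guarantees whose cost depends on the data [ZHDK23, HJK+24]. Hardness persists for very coarse approximations [HAP+26]. Our last step, which discards scores far below the row maximum and applies a polynomial to the rest, is from [GHS+25]. That paper evaluates the resulting sums with partition trees, which help only in very low dimension.

**The polynomial method.** Orthogonal Vectors in polylogarithmic dimension can be solved in time $n^{2-\Omega(1/\log\log n)}$ [AWY15, CW16]. For thresholds of Boolean inner products, the method stops saving time near dimension $\log^3n$ [ACW16]. Chen and Williams [CW19] showed that deterministically shaving all logarithmic factors for integer maximum inner product in polylogarithmic dimension implies threshold circuit lower bounds. Low-temperature attention contains that problem, so this connection was a barrier for attention as well. We do not pursue circuit complexity here.

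**Recent algebraic algorithms.** We use two advances from 2026.

The first is the thin matrix product algorithm of Alman and Vassilevska Williams [AV26], built on [Sch81, Cop82]. It separates the products needed for an output into a few private ones and a small shared pool. Lemma B.1 is their decomposition in the form we need.

The second is the refutation of the Hyperclique Hypothesis [Fis26, ALP+26, CIMY26] and its extension to rectangular $k$-wise products [Rec26]. Lemma A.2 is a statement of this kind. We prove it from the swap identity of [Fis26].

We claim neither lemma as new. Our contribution is to iterate the first so that it gives small integer lifts, and to use the second to combine lifts with different moduli.

## 3 Technique Overview

Section 3.1 describes the obstacle, Section 3.2 removes it, and Section 3.3 returns to softmax. Throughout, the keys are cut into blocks of size $G\approx2^{L^{1-\eta}}$. We compute one sum for each query and each block, so there are about $n^2/G$ outputs.

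### 3.1 Limitations of the Polynomial Method

Consider counting the keys with $\langle x_i,y_j\rangle=\theta$, for Boolean vectors of dimension $L^{100}$. A polynomial for this test has degree far above $L$, so its monomial expansion is useless.

Testing the equation modulo a prime $p\le L^{\eta/2}$ is much cheaper. The indicator matrix of that test has rank $r=n^{o(1)}$ modulo any power $M=G^{O(1)}$ of $p$. Moreover, constantly many such primes determine the inner product.

The difficulty is that each test has low rank only modulo powers of its own prime. The classical remedy [BT94] lifts the first factorization to the integers, picks a second modulus larger than all resulting sums, and continues. But the lifted entries can be as large as the rank. So the second modulus exceeds the first rank, and $\log r$ is multiplied by about $p$ for each prime. The total loss is the product of the primes, which cancels the gain.

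### 3.2 Few-Term Lifts

**Divide: replace rank by a few table lookups.** We write a rank-$r$ matrix as a sum of $R$ terms, where $R$ is a tiny power of $G$, even though $r$ is superpolynomial in $G$. Each term is either a product of a query-side and a key-side number, or a lookup into a table with far fewer than $n^2$ entries.

One application of [AV26] divides the rank by a small power of $G$ and adds a few lookups. We repeat it on fresh digits of the row and column indices. The rank reductions multiply, while the numbers of lookups only add.

We then reduce every stored number modulo $M$. The result is congruent to the original matrix, and its entries are at most $RM^2$. This is the few-term lift. The next modulus now needs to be only polynomially larger than $M$, so each prime costs a constant factor in $\log r$.

**Conquer: multiply the lifts.** A product of $k$ lifts expands into $R^k$ products of terms. In each of them, every factor ignores some large coordinate, since a small table must be constant on large sets. The block sums of such a product can be computed in time close to their number.

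**Algorithm 1 (Block sums of $\Phi_1\circ\dots\circ\Phi_k$).**

1. For each $\ell$, build a few-term lift $\widetilde\Phi_\ell\equiv\Phi_\ell\pmod{M_\ell}$, using its own index digits.
2. Expand $\widetilde\Phi_1\circ\dots\circ\widetilde\Phi_k$, and add up the block sums of all products of terms.
3. Reduce each total modulo $M_k$, then modulo $M_{k-1}$, and so on down to $M_1$.

### 3.3 From Counting to Softmax

Scores with many bits are tested for equality modulo several polylogarithmic primes. Few blocks contain a false positive, and we find and recompute those blocks. An inequality is a disjoint union of polylogarithmically many equalities, so we can sum polynomials over halfspaces exactly. Softmax then follows from a binary search for each row maximum and a Taylor expansion below it.

# Appendix

**Roadmap.** Appendix A gives the multiplication routines, and Appendix B constructs the lifts. Appendix C counts solutions of Boolean inner product equations. Appendix D computes exact sums over halfspaces. Appendix E treats attention and its gradient.

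## A Preliminaries

Appendix A.1 fixes conventions. Appendix A.2 proves the lemma on $k$-wise products.

### A.1 Conventions and Rectangular Matrix Multiplication

We use a word RAM with $O(\log n)$-bit words and take $n$ sufficiently large. Fix $\eta\in(0,1)$ and put
$$G=2^{\lceil L^{1-\eta}\rceil}.$$
Then $G=n^{o(1)}$, and every polylogarithmic quantity is $G^{o(1)}$.

Cut $[n]$ into *blocks* of $G$ consecutive indices, the last possibly shorter. The *block sums* of a matrix $\Phi$ are the numbers $\sum_{j\in\mathcal B}\Phi_{ij}$, for all rows $i$ and blocks $\mathcal B$.

The only algorithm that we use without proof is Coppersmith's. The form below follows from the case $s_1=s_2=T^{10}$ by tiling.

**Fact A.1 ([Cop82]; see also [Wil14]).** *Let $T\ge2$ and $s_1,s_2\ge T^{10}$. An $s_1\times T$ and a $T\times s_2$ matrix of integers with at most $b$ bits can be multiplied deterministically in time $s_1s_2\cdot\mathrm{poly}(b,\log(s_1s_2))$.*

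### A.2 Background: Thin $k$-Wise Products

Let $F_1,\dots,F_k$ be integer arrays on $[s_1]\times\dots\times[s_k]\times[T]$. Suppose that $F_\ell$ does not depend on the $\ell$-th coordinate, and is stored without it. Their *$k$-wise product of length $T$* is the array
$$(e_1,\dots,e_k)\longmapsto\sum_{\tau\in[T]}\ \prod_{\ell=1}^kF_\ell(e_1,\dots,e_k,\tau).$$

**Lemma A.2.** *For every $k\ge2$ and $\gamma>0$ there is an integer $C(k,\gamma)\ge10$ with the following property. If $T\ge2$ and all $s_\ell\ge T^{C(k,\gamma)}$, then the $k$-wise product can be computed in time $\Omega T^\gamma\cdot\mathrm{poly}(b,\log\Omega)$. Here $\Omega=s_1\cdots s_k$ is the number of outputs, and $b$ bounds the bit length of the entries.*

The lemma also applies when the arrays and the output have further coordinates, since we can loop over them.

*Proof.* We suppress factors $\mathrm{poly}(b,\log\Omega)$ and use induction on $k$. The case $k=2$ is Fact A.1. Let $k\ge3$.

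**Parameters.** Put $C_1=C(k-1,\gamma/2)$ and $N=\lceil2C_1\log T\rceil$, so that $T^{2C_1}\le2^N\le T^{3C_1}$. Choose a constant $\theta\in(0,1/4]$ whose binary entropy is at most $\gamma/(6C_1)$, and let $t=\lceil\theta N\rceil$. Then $[N]$ has at most $(N+1)T^{\gamma/2}$ subsets of size at most $t$. Put
$$T'=2^NT,\qquad C_2=C\big(k-1,\gamma/(8C_1)\big),\qquad q=2^{\lceil2C_2/\theta\rceil},\qquad s=q^N.$$
Since $T'\le\min(T^{4C_1},2^{2N})$, we have
$$(T')^{\gamma/(8C_1)}\le T^{\gamma/2},\qquad s\ge q^t\ge(T')^{C_2},\qquad s\ge2^{10N}.$$

Set $C(k,\gamma)=6C_1\log q$, so that $s^2\le T^{C(k,\gamma)}$. Covering the outputs by boxes costs a factor of at most $2^k$. We may therefore assume that $s_2=s_3=s^2$ and that all other sides equal $s$.

**Swapping digits.** Write $e_2=(u,e_2')$ and $e_3=(v,e_3')$, with $u,v\in[q]^N$ and $e_2',e_3'\in[s]$. Let $\sigma_p$ act on arrays by exchanging $u_p$ and $v_p$, and put $\sigma_S=\prod_{p\in S}\sigma_p$. Expanding $1=\prod_p(\sigma_p+(1-\sigma_p))$ gives
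$$1=\sum_{|S|<t}\sigma_S\prod_{p\notin S}(1-\sigma_p)+\sum_{|S|\ge t}c_S\,\sigma_S,\tag{1}$$
where $c_S=\sum_{S'\subseteq S,\,|S'|\ge t}(-1)^{|S\setminus S'|}$. Apply (1) to $F_1F_2$, multiply by $F_3\cdots F_k$, and sum over $\tau$. We evaluate the two parts separately.

**Case 1: $|S|\ge t$.** Group the sets $S$ by the set $S_0$ of their $t$ smallest elements. Within a group, treat $(S,\tau)$ as the summation index, padded with zero terms to length $T'$.

The array $\sigma_SF_1$ ignores $e_1$. Since $F_2$ ignores $u$, the array $\sigma_SF_2$ ignores $(v_p)_{p\in S_0}$, and so does $F_3$. Hence $c_S(\sigma_SF_2)F_3$ is a single factor that ignores a coordinate of size $q^t$.

The group is thus a $(k-1)$-wise product of length $T'$ with all sides at least $(T')^{C_2}$. Each of its input arrays has at most $\Omega$ entries. By induction, the group costs $\Omega T^{\gamma/2}$.

**Case 2: $|S|<t$.** Let
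$$U=\sigma_S\prod_{p\notin S}(1-\sigma_p)(F_1F_2)=\sum_{O\subseteq[N]\setminus S}(-1)^{|O|}(\sigma_{S\cup O}F_1)(\sigma_{S\cup O}F_2).\tag{2}$$
For $p\notin S$ we have $\sigma_pU=-U$, so $U$ vanishes when $u_p=v_p$. Call a point *sorted* if $u_p<v_p$ for all $p\notin S$. Counting $\tau$ as a coordinate, there are at most $\Omega T/2^{N-|S|}\le\Omega$ sorted points.

We first compute $U$ at the sorted points. Fix all coordinates except $e_1$ and $e_2'$. In each summand of (2), the first array ignores $e_1$ and the second ignores $e_2'$. So (2) is a matrix product of shape $s\times2^{N-|S|}\times s$. By Fact A.1, these products cost $\Omega$ in total.

Every point with $u_p\ne v_p$ for all $p\notin S$ arises from a unique sorted point by swapping a unique set $O\subseteq[N]\setminus S$. Use the sorted point and $O$ as new coordinates. Then $U$ is $(-1)^{|O|}$ times an array that ignores $O$. Attach the sign to $F_3$, which still ignores $e_3'$.

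The coordinate $O$ takes at least $2^{N/2}\ge T^{C_1}$ values. We again have a $(k-1)$-wise product, now of length $T$, and it costs $\Omega T^{\gamma/2}$.

The two cases give at most $(N+1)T^{\gamma/2}$ subproblems in all. Their entries have $O(b+N)$ bits. The stated time follows. ∎

## B Block Sums via Few-Term Lifts

Appendix B.1 reduces the rank on one tile, and Appendix B.2 iterates the reduction. Appendix B.3 combines different moduli.

### B.1 Rank Reduction on One Tile

**Lemma B.1 (after [Sch81, AV26]).** *Let $t\ge1$ and $\kappa\ge2$ be integers, and put $m=10t$ and $N=m(1+9\kappa)$. There are integers $a,a'$ with $aa'\le10^N$, a set $\mathcal W$ with $|\mathcal W|\le aa'/\kappa^t$, and at most $10^m$ maps $\omega_\lambda:[a]\times[a']\to\mathcal W$ with the following property.*

*Let $4^m$ divide $r$, and let $x_1,\dots,x_a,y_1,\dots,y_{a'}\in\mathbb Z^r$. Then for all $(\alpha,\beta)\in[a]\times[a']$,*
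$$\langle x_\alpha,y_\beta\rangle=\langle x'_{\alpha\beta},y'_{\alpha\beta}\rangle+\sum_\lambda\big\langle\hat x_{\omega_\lambda(\alpha,\beta)},\hat y_{\omega_\lambda(\alpha,\beta)}\big\rangle.$$
*Here $x'_{\alpha\beta}\in\mathbb Z^{r/2^m}$ and $\hat x_w\in\mathbb Z^{r/4^m}$ are fixed linear functions of $(x_1,\dots,x_a)$, and likewise for $y$. They can all be computed with $r2^{O(N)}$ operations, and magnitudes grow by a factor of at most $7^N$.*

*Proof.* **Schönhage's identity.** Take left variables $\xi_1,\xi_2,\xi_3$ and $u_{ij}$, and right variables $\zeta_1,\zeta_2,\zeta_3$ and $v_{ij}$, for $i,j\in[2]$. Extend $u$ to a $3\times3$ array with zero third column and zero column sums. Extend $v$ to a $3\times3$ array with zero third row and zero row sums. For the ten letters of $\Sigma=\{0\}\cup[3]^2$, define
$$f_{ij}=\xi_i+u_{ij},\qquad g_{ij}=\zeta_j+v_{ij},\qquad f_0=-\sum_i\xi_i,\qquad g_0=\sum_j\zeta_j.$$
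In $\sum_zf_zg_z$, the product $f_0g_0$ cancels the terms $\xi_i\zeta_j$, and the zero sums cancel the mixed terms. Hence
$$\sum_{z\in\Sigma}f_zg_z=\sum_{i,j\in[2]}u_{ij}v_{ij}.\tag{3}$$

**Tensor power.** For $z\in\Sigma^N$, put $f_z=\bigotimes_pf_{z_p}$ and $g_z=\bigotimes_pg_{z_p}$. These are linear forms with coefficients in $\{0,\pm1\}$. Their variables are the words of length $N$ in the seven left, or the seven right, variables.

Index the vectors $x$ by $\alpha\in[3]^{N-m}$. Index the vectors $y$ by $\beta=(S,\beta')$, where $S$ is an $m$-subset of $[N]$ and $\beta'\in[3]^{N-m}$. Thus $aa'=\binom Nm9^{N-m}\le10^N$. Cut each vector into $4^m$ equal pieces, indexed by $c\in([2]^2)^m$.

Substitute vectors for the words as follows, and read products as inner products.

- A left word with exactly $m$ letters of type $u$ receives piece $c$ of $x_\alpha$, where its $u$-letters spell $c$ and its $\xi$-letters spell $\alpha$.
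- A right word whose letters of type $v$ occupy an $m$-set $S$ receives piece $c$ of $y_{(S,\beta')}$, where its $v$-letters spell $c$ and its $\zeta$-letters spell $\beta'$.
- Every other word receives zero.

Let $\hat x_z$ and $\hat y_z$ be the resulting values of $f_z$ and $g_z$.

Fix $\alpha$ and $\beta=(S,\beta')$. For $\lambda\in\Sigma^m$, let $\omega_\lambda(\alpha,\beta)\in\Sigma^N$ be the word that spells $\lambda$ on $S$ and spells $(\alpha_1,\beta'_1),(\alpha_2,\beta'_2),\dots$ off $S$. Sum $f_zg_z$ over these $10^m$ words. By (3), every monomial of the sum has matching letters $u_{ij}$ and $v_{ij}$ at each position of $S$. It survives the substitution only if it has no further letter of type $u$ or $v$. Its remaining letters must then spell $\alpha$ and $\beta'$. Therefore
$$\sum_{\lambda\in\Sigma^m}\big\langle\hat x_{\omega_\lambda(\alpha,\beta)},\hat y_{\omega_\lambda(\alpha,\beta)}\big\rangle=\langle x_\alpha,y_\beta\rangle.$$

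**Private and shared products.** The number of $\lambda$ with at most $t$ nonzero letters is
$$\sum_{j\le t}\binom mj9^j\le27^t(4/3)^m\le2^m.$$
Concatenate their vectors, and pad with zeros, to obtain $x'_{\alpha\beta}$ and $y'_{\alpha\beta}$.

For every other $\lambda$, the word $\omega_\lambda(\alpha,\beta)$ lies in the set $\mathcal W$ of words with fewer than $m-t$ zeros. Let $\nu_j=\binom Nj9^{N-j}$ count the words with $j$ zeros. For $1\le j\le m$, we have $\nu_{j-1}/\nu_j=9j/(N-j+1)\le1/\kappa$. Since $\nu_m=aa'$, it follows that $|\mathcal W|\le aa'\sum_{j>t}\kappa^{-j}\le aa'/\kappa^t$. ∎

### B.2 Expansion Into Few Terms

Let $k$ and $\kappa$ be constants, let $1\le t\le\log G$, and let $2\le r=n^{o(1)}$. Take the parameters of Lemma B.1, and put $h=\lceil(\log r)/m\rceil$ and $H=kh$. Then $NH=O(\log r+\log G)=o(L)$, so $(aa')^H=n^{o(1)}$.

Pad the matrices with zero rows and columns, at most doubling each dimension. We can then write row and column indices lexicographically as
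$$i=(I,\alpha_1,\dots,\alpha_H)\in[n_1]\times[a]^H,\qquad j=(J,\beta_1,\dots,\beta_H,\tau)\in[n_2]\times[a']^H\times[G],$$
with $n_1,n_2=n^{1-o(1)}$. Call $e_p=(\alpha_p,\beta_p)$ the $p$-th *digit*. Write $e=(e_1,\dots,e_H)$, and let $e_{-p}$ omit $e_p$. A matrix position is a tuple $(I,J,e,\tau)$, and a block sum is a sum over $\tau$.

We use two kinds of terms, both built from explicitly stored integer arrays.

- A *product term* has the form $x(I,e)\,y(J,e,\tau)$.
- A *table term at digit $p$* has the form $\Theta(I,J,e_{-p},\omega(e_p),\tau)$, for some map $\omega:[a]\times[a']\to\mathcal W$.

**Lemma B.2.** *Let $X,Y\in\mathbb Z^{n\times r}$ have entries of $O(L)$ bits, and let $\mathcal P$ be a set of $h$ digits. Then $XY^\top$ is a sum of $2^m$ product terms and at most $h10^m$ table terms at digits in $\mathcal P$. All their arrays can be computed in time $\widetilde O(n^2/\kappa^t)$.*

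*Proof.* **Proof of correctness.** Pad $r$ to $2^{m(h+1)}=n^{o(1)}$, and process the digits of $\mathcal P$ one at a time. We maintain vector-valued arrays $x(I,e)$ and $y(J,e,\tau)$ with two properties:

1. $XY^\top$ equals $\langle x,y\rangle$ plus the table terms created so far.
2. For each unprocessed digit $p$, the array $x$ ignores $\beta_p$ and the array $y$ ignores $\alpha_p$.

Initially $x$ and $y$ are the rows of $X$ and $Y$.

To process $p$, fix all other coordinates. By property 2, we obtain $a$ vectors indexed by $\alpha_p$ and $a'$ vectors indexed by $\beta_p$. Apply Lemma B.1 to them. Replace $x,y$ by $x',y'$, and store
$$\Theta_p(I,J,e_{-p},w,\tau)=\langle\hat x_w,\hat y_w\rangle\qquad(w\in\mathcal W).$$
This creates at most $10^m$ table terms and divides the dimension by $2^m$. Both properties persist, because $x'$ is computed from $x$ alone and $y'$ from $y$ alone, with the other coordinates fixed. After $h$ steps the dimension is $2^m$, which gives the product terms.

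**Proof of running time.** All vectors $x',y',\hat x,\hat y$ together take time $n^{1+o(1)}$. Their entries have $O(L+Nh)=O(L)$ bits. For fixed $(e_{-p},w,\tau)$, the vector $\hat x_w$ depends only on $I$, and $\hat y_w$ only on $J$. These entries of $\Theta_p$ therefore form a matrix product of shape $n_1\times n^{o(1)}\times n_2$. By Fact A.1, they cost polylogarithmic time each. There are $h\le L$ tables, each with $O(n^2/\kappa^t)$ entries. ∎

### B.3 Main Result

**Theorem B.3.** *Let $k$ be a constant and $r=n^{o(1)}$. For each $\ell\in[k]$, suppose we are given an integer $M_\ell$ and matrices $X_\ell,Y_\ell\in\{0,\dots,M_\ell-1\}^{n\times r}$ such that*
$$G^{5^\ell-1}<M_\ell\le G^{5^\ell}\qquad\text{and}\qquad X_\ell Y_\ell^\top\equiv\Phi_\ell\pmod{M_\ell},$$
*where $\Phi_\ell\in\{0,1\}^{n\times n}$. Then the block sums of $\Phi_1\circ\dots\circ\Phi_k$ can be computed deterministically in time $\widetilde O(n^2/G^{3/4})$.*

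*Proof.* With the constants of Lemma A.2, put
$$C=\max_{2\le k'\le k+2}C(k',1/10),\qquad s=G^C,\qquad t=\Big\lfloor\frac{\log G}{400k}\Big\rfloor,\qquad\kappa=2^{800kC}.$$
Then $\kappa^t\ge s$ and $10^{mk}\le G^{1/10}$.

Give each $\ell$ its own set of $h$ digits, and apply Lemma B.2 to $X_\ell Y_\ell^\top$. Reduce every stored entry modulo $M_\ell$ into $\{0,\dots,M_\ell-1\}$. Let $\widetilde\Phi_\ell$ be the sum of the resulting terms over the integers. This is the *few-term lift* of $\Phi_\ell$. It has at most $R=(h+1)10^m\le G$ terms, and entrywise
$$\widetilde\Phi_\ell\equiv\Phi_\ell\pmod{M_\ell},\qquad0\le\widetilde\Phi_\ell\le GM_\ell^2.\tag{4}$$
We run Algorithm 1 with these lifts.

**Proof of correctness.** Fix a row and a block. For $0\le\ell\le k$, let $S_\ell$ be the corresponding block sum of
$$\widetilde\Phi_1\circ\dots\circ\widetilde\Phi_\ell\circ\Phi_{\ell+1}\circ\dots\circ\Phi_k.$$
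By (4), we have $S_\ell\equiv S_{\ell-1}\pmod{M_\ell}$ and
$$0\le S_{\ell-1}\le G\prod_{i<\ell}GM_i^2\le G^{\ell+(5^\ell-5)/2}\le G^{5^\ell-1}<M_\ell.$$
Hence $S_{\ell-1}=S_\ell\bmod M_\ell$. Step 2 computes $S_k$, so Step 3 returns $S_0$, the required sum.

**Proof of running time.** Step 1 takes time $\widetilde O(n^2/s)$, and Step 3 takes time $\widetilde O(n^2/G)$. Step 2 has at most $R^k=\widetilde O(G^{1/10})$ products of terms. Fix one of them.

Its product terms multiply to $x(I,e)\,y(J,e,\tau)$, with $x=y=1$ if there are none. Here $x$ ignores $J$ and $y$ ignores $I$.

Its table terms lie at distinct digits. For each of them, partition $[a]\times[a']$ into cells of size at most $s$ on which its map $\omega$ is constant. This needs at most $aa'/s+|\mathcal W|\le2aa'/s$ cells. List each cell with exactly $s$ slots, repeating elements if necessary. Duplicate outputs are discarded.

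Now fix one cell for each table term, and fix all remaining digits. The free coordinates are $I$, $J$, one slot for each table term, and $\tau$. Each table term ignores its own slot. So the sum over $\tau$ is a $k'$-wise product of length $G$, with $2\le k'\le k+2$ and all sides at least $s$.

Over all choices of cells and remaining digits, there are $O(n^2/G)$ outputs. By Lemma A.2, they take time $\widetilde O(n^2G^{-9/10})$. Step 2 therefore takes time $\widetilde O(n^2G^{-4/5})$. ∎

## C Counting Solutions of Inner Product Equations

Appendix C.1 factors a system of congruences. Appendix C.2 combines constantly many primes.

Both use the following setting. For each $u\in[g]$ we have vectors $x_i^{(u)},y_j^{(u)}\in\{0,1\}^{d'}$ and a target $\theta_u\in\{0,\dots,d'\}$. Write $z^{(u)}_{ij}=\langle x_i^{(u)},y_j^{(u)}\rangle$.

### C.1 Low Rank Modulo a Prime Power

The next lemma uses a standard divisibility property of finite differences; see [Wil06].

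**Lemma C.1.** *Let $p$ be prime and $\mu\ge1$. Put $\Phi_{ij}=\prod_u\mathbb 1[z_{ij}^{(u)}\equiv\theta_u\pmod p]$. Then $\Phi\equiv XY^\top\pmod{p^\mu}$ for integer matrices with $r=(gd'+1)^{p(\mu+g)}$ columns. They can be computed in time $nr\cdot\mathrm{poly}(p,\mu,g,d')$.*

*Proof.* Let $f_u(z)=\mathbb 1[z\equiv\theta_u\pmod p]$, and let $E$ be the shift operator $(Ef)(z)=f(z+1)$. Newton's formula gives, for integers $z\ge0$,
$$f_u(z)=\sum_{a\ge0}c_{u,a}\binom za,\qquad c_{u,a}=\big((E-1)^af_u\big)(0).$$
As polynomials in $E$, we have $(E-1)^p\equiv E^p-1\pmod p$. So $(E-1)^p$ maps every $p$-periodic integer function to $p$ times such a function. Hence $p^{\lfloor a/p\rfloor}$ divides $c_{u,a}$.

Expand $\prod_uf_u(z^{(u)})$. If $\sum_ua_u\ge p(\mu+g)$, then $\sum_u\lfloor a_u/p\rfloor\ge\mu$, so the term indexed by $(a_u)$ vanishes modulo $p^\mu$. In the remaining terms, substitute the identity
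$$\binom{\langle x,y\rangle}a=\sum_{|S|=a}\ \prod_{l\in S}x_l\prod_{l\in S}y_l,$$
which holds for Boolean vectors. This gives one column for each subset of $[g]\times[d']$ of size less than $p(\mu+g)$. There are at most $r$ such subsets. ∎

### C.2 Main Result

**Theorem C.2.** *Fix $c\ge1$. If $d'\le L^c$ and $g\le\log G$, then the block sums of the matrix $\prod_u\mathbb 1[z^{(u)}_{ij}=\theta_u]$ can be computed deterministically in time $\widetilde O(n^2/G^{3/4})$.*

*Proof.* Let $k=\lceil3c/\eta\rceil+1$, and choose distinct primes $p_1,\dots,p_k\in[L^{\eta/3},L^{\eta/2}]$. Their product exceeds $d'$. So $z^{(u)}_{ij}=\theta_u$ holds exactly when it holds modulo every $p_\ell$.

Let $M_\ell=p_\ell^{\mu_\ell}$ be the largest power of $p_\ell$ that is at most $G^{5^\ell}$. Since $p_\ell\le G$, it exceeds $G^{5^\ell-1}$. Also $\mu_\ell\le5^k\log G$. Lemma C.1 gives factorizations of rank $r$, where
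$$\log r=O\big(L^{\eta/2}\cdot L^{1-\eta}\cdot\log L\big)=o(L).$$
Reduce their entries modulo $M_\ell$ and apply Theorem B.3. ∎

## D Exact Sums Over Halfspaces

Appendix D.1 defines the matrices that we handle. Appendix D.2 sums over their zero entries, and Appendix D.3 over their nonnegative entries.

### D.1 A Basic Definition

**Definition D.1.** An integer is *short* if it has polylogarithmically many bits. A matrix $Z\in\mathbb Z^{n\times n}$ is *compact* if it is given as
$$Z_{ij}=\sum_{a=1}^\rho w_a\,x_{ia}y_{ja},$$
where $\rho\ge2$ is polylogarithmic, the $w_a$ are short integers, and $x_{ia},y_{ja}\in\{0,1\}$.

If $X$ and $Y$ have polylogarithmically many columns and short entries, then $XY^\top$ is compact. To see this, expand the positive and negative parts of each entry in binary. In particular, adding a short integer to each row of a compact matrix keeps it compact.

In the rest of this section, $Z$ and $Z'$ are compact, $v\in\mathbb Z^n$ has short entries, $\nu\ge0$ is a polylogarithmic integer, and the $\mathcal J_i$ are intervals.

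### D.2 Sums Over Hyperplanes

We choose the primes below greedily, as in deterministic hashing for 3SUM [CH20].

**Lemma D.2.** *The $n$ numbers $\sum_{j\in\mathcal J_i}\mathbb 1[Z_{ij}=0]\,(Z'_{ij})^\nu v_j$ can be computed deterministically in time $\widetilde O(n^2/G^{1/2})$.*

*Proof.* Choose a polylogarithmic integer $b'$ such that all $|Z_{ij}|$ and all $2G|(Z'_{ij})^\nu v_j|$ are less than $2^{b'}$. With $\rho$ the number of summands of $Z$, let $\Pi$ be the set of the first $b'\rho^8$ primes. All of them are polylogarithmic. Put $g=\lceil\log G/(4\log\rho)\rceil$, so that
$$G^{1/4}\le\rho^g\le\rho G^{1/4}.$$

**Counting congruences.** For $\pi\in\Pi$, the number $\sum_a(w_a\bmod\pi)x_{ia}y_{ja}$ is congruent to $Z_{ij}$ and lies in $[0,\rho\pi)$. It is a Boolean inner product of polylogarithmic dimension, obtained by repeating coordinate $a$ exactly $w_a\bmod\pi$ times. Prescribing $Z_{ij}\bmod\pi$ is therefore a disjoint union of at most $\rho$ equations of the kind in Theorem C.2. The same construction applies to $Z'$ and to the matrix with entries $v_j$.

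Consider a system of at most $g$ congruences on $Z$ and at most two further congruences on $Z$, $Z'$ or $v$. We can count its solutions in every row and block with $\widetilde O(\rho^g)$ calls to Theorem C.2. This takes time $\widetilde O(n^2/G^{1/2})$. We will use polylogarithmically many such systems.

**Choosing the primes.** Given $\pi_1,\dots,\pi_u$, call $(i,j)$ a *survivor* if they all divide $Z_{ij}$. Call a survivor *false* if $Z_{ij}\ne0$. Try every $\pi_{u+1}\in\Pi$, and keep one that minimizes the number of survivors.

Zero entries always survive, so this choice also minimizes the number of false survivors. A nonzero entry has at most $b'$ prime divisors. By averaging over $\Pi$, each round divides the number of false survivors by at least $\rho^8$. After $g$ rounds, at most $n^2/G^2$ remain.

**Removing false survivors.** Call a row–block pair *dirty* if it contains a false survivor. No nonzero entry is divisible by all of $\Pi$. So a pair is dirty exactly when it contains a survivor with a nonzero residue modulo some $\pi\in\Pi$. We find all dirty pairs by trying each prime and each nonzero residue as one further congruence.

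Evaluate directly the dirty pairs and, in each row $i$, the blocks containing an endpoint of $\mathcal J_i$. This takes time $\widetilde O((n^2/G^2+n)G)$.

**The remaining blocks.** In every other row–block pair, the survivors are exactly the zeros of $Z$. For each $\pi\in\Pi$, count the survivors having each pair of residues $(Z'_{ij}\bmod\pi,\ v_j\bmod\pi)$. These counts give the weighted block sum modulo $\pi$. The product of the primes in $\Pi$ is at least $2^{b'}$, so Chinese remaindering recovers the sum with its sign. Finally, add up the blocks inside $\mathcal J_i$. ∎

### D.3 Main Result

The reduction from an inequality to disjoint equalities follows [HP10].

**Theorem D.3.** *The $n$ numbers $\sum_{j\in\mathcal J_i}\mathbb 1[Z_{ij}\ge0]\,(Z'_{ij})^\nu v_j$ can be computed deterministically in time $\widetilde O(n^2/G^{1/2})$.*

*Proof.* Choose a polylogarithmic $h_0$ with $2^{h_0}>\max_a|w_a|$. For a position $(i,j)$, put
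$$z_h=\sum_a\lfloor w_a/2^h\rfloor x_{ia}y_{ja},\qquad\delta_h=z_h-2z_{h+1}\in\{0,\dots,\rho\}.$$
Then $z_0=Z_{ij}$ and $z_{h_0}\le0$. Also, $z_{h+1}\ge0$ implies $z_h\ge0$. Hence
$$\mathbb 1[Z_{ij}\ge0]=\mathbb 1[z_{h_0}=0]+\sum_{h<h_0}\mathbb 1[z_{h+1}<0\le z_h].$$

The event $z_{h+1}<0\le z_h$ says that $(z_{h+1},\delta_h)=(-\theta,\delta)$ for a unique pair of integers with $2\le2\theta\le\delta\le\rho$. Since $|\delta_h-\delta|\le\rho$, this pair of equations is equivalent to
$$(\rho+1)(z_{h+1}+\theta)+\delta_h-\delta=0.$$
The left side is a compact matrix. So $O(h_0\rho^2)$ calls to Lemma D.2 suffice. ∎

To obtain Theorem 1.4, clear denominators, write each piece of $f$ as a difference of two half-lines, and treat each monomial and each column of $V$ separately. Running the algorithm with $\eta/2$ in place of $\eta$ absorbs the square root and the polylogarithmic factors.

## E Attention With No Assumption on the Entries

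Appendix E.1 treats the forward pass, and Appendix E.2 the backward pass.

### E.1 Main Result

**Theorem E.1.** *For all constants $c\ge1$ and $\eta\in(0,1)$, there is a deterministic algorithm that solves the problem of Definition 1.2 in time $O(n^2/2^{(\log n)^{1-\eta}})$ whenever $d,b,\log(1/\epsilon)\le(\log n)^c$.*

*Proof.* The matrix $Z=4^bQK^\top$ is compact, and the scores are $Z_{ij}/\Lambda$ with $\Lambda=4^bd$.

First find every $m_i=\max_{j\in\mathcal J_i}Z_{ij}$ by a simultaneous binary search. In each round, Theorem D.3 counts the $j\in\mathcal J_i$ with $Z_{ij}-\theta_i\ge0$, where $\theta_i$ is the current guess for row $i$.

Put $Z'_{ij}=Z_{ij}-m_i$ and $W=\lceil\ln(n/\epsilon)\rceil+3$. For $j\in\mathcal J_i$, define
$$\widetilde A_{ij}=\mathbb 1[Z'_{ij}+W\Lambda\ge0]\sum_{\nu<8W}\frac{(Z'_{ij}/\Lambda)^\nu}{\nu!},$$
and put $\widetilde A_{ij}=0$ otherwise. Use Theorem D.3 to compute $\widetilde AV$ and $\widetilde D=\mathrm{diag}(\widetilde A\mathbf 1_n)$ exactly. Output $\widetilde D^{-1}\widetilde AV$.

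**Proof of correctness.** Scaling a row of $A$ does not change attention. We may therefore take $A_{ij}=\exp(Z'_{ij}/\Lambda)$ on $\mathcal J_i$, and then $D_{ii}\ge1$.

Each discarded weight is at most $e^{-W}$. For each retained weight, the exponent lies in $[-W,0]$, so the Taylor remainder is at most
$$\frac{W^{8W}}{(8W)!}\le(e/8)^{8W}\le e^{-W}.$$
Thus $\sum_j|\widetilde A_{ij}-A_{ij}|\le\delta$, where $\delta=ne^{-W}\le\epsilon/20$. In particular, $\widetilde D_{ii}\ge1-\delta$. For each column $v$ of $V$,
$$\left|\frac{(\widetilde Av)_i}{\widetilde D_{ii}}-\frac{(Av)_i}{D_{ii}}\right|\le\frac{|((\widetilde A-A)v)_i|+\|V\|_\infty|\widetilde D_{ii}-D_{ii}|}{\widetilde D_{ii}}\le\frac{2\delta}{1-\delta}\|V\|_\infty\le\frac\epsilon2\|V\|_\infty,$$
where the first step uses $|(Av)_i|/D_{ii}\le\|V\|_\infty$.

**Proof of running time.** There are $O(b+Wd)$ calls to Theorem D.3, and all numbers have polylogarithmic length. The total is $\widetilde O(n^2/G^{1/2})$. Running the algorithm with $\eta/2$ in place of $\eta$ gives the stated bound. ∎

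### E.2 The Backward Pass

**Corollary E.2.** *In the setting of Theorem E.1, let the attention be unmasked or causal, and let $\Gamma\in\mathbb R^{n\times d}$ have $b$-bit entries. The gradients of $\langle\Gamma,\mathrm{Att}(Q,K,V)\rangle$ with respect to $Q$, $K$ and $V$ can be computed to entrywise error $\epsilon$ in the same time.*

*Proof.* Let $S=D^{-1}A$, and let $o_i$ be the $i$-th row of $SV$. Denote rows of the other matrices by subscripts. Differentiating the softmax gives
$$\nabla_{V_j}=\sum_iS_{ij}\Gamma_i,\qquad\nabla_{Q_i}=\frac1d\sum_jS_{ij}\langle\Gamma_i,V_j-o_i\rangle K_j,\qquad\nabla_{K_j}=\frac1d\sum_iS_{ij}\langle\Gamma_i,V_j-o_i\rangle Q_i.$$

Run Theorem E.1 with accuracy $\epsilon'$. Round its outputs and the numbers $1/\widetilde D_{ii}$ to $O(b+\log(1/\epsilon'))$ bits. The estimate in its proof shows that each $o_i$ is then known to error $2^b\epsilon'$, and that $\widetilde D^{-1}\widetilde A$ is entrywise within $\epsilon'$ of $S$.

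Substituting these approximations changes each gradient entry by $O(n2^{3b}\epsilon')$. This is at most $\epsilon$ for some $\epsilon'$ with $\log(1/\epsilon')$ polylogarithmic.

After the inner products are expanded, the three formulas need $O(d^2)$ products of $\widetilde A$ or $\widetilde A^\top$ with vectors whose entries have polylogarithmic length. Transposes of compact matrices are compact, and the rows that see a given key form an interval. So Theorem D.3 computes each of these products exactly. ∎
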